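# Dimension-Free Algorithms for Stationary Point Problems with Area-Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a Lipschitz function from a neighborhood of a compact convex set $\Omega\subseteq R^n$ into $R^n$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the symmetric part of its Jacobian. Monotonicity means $\lambda_1\ge0$. We call $f$ area-monotone if $\lambda_1+\lambda_2\ge0$. Such a function can have arbitrarily many isolated stationary points. Scale the problem so that the diameter of $\Omega$, the size of $f$ and its Lipschitz constant are at most one. We show that an $\varepsilon$-stationary point of an area-monotone function is found with $O(\varepsilon^{-5})$ evaluations of $f$ and projections onto $\Omega$. If $\lambda_1+\lambda_2\ge\gamma>0$ and the Jacobian is $H$-Lipschitz and can be evaluated, a path following algorithm needs a number of evaluations and projections polynomial in $H$, $1/\gamma$ and $\log(1/\varepsilon)$. Neither bound depends on $n$. Two eigenvalues cannot be replaced by three: under $\lambda_1+\lambda_2+\lambda_3\ge1/20$, every randomized algorithm needs exponentially many evaluations in $n$ to reach a fixed accuracy on a ball.

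## 1. Introduction

Let $\Omega\subseteq R^n$, $n\ge2$, be a nonempty compact convex set, for instance a polytope. Let $f$ be a Lipschitz function from an open convex set containing $\Omega$ into $R^n$. A point $\hat x\in\Omega$ is a stationary point if

(1.1) $\quad f(\hat x)\cdot(x-\hat x)\ge0$ for all $x\in\Omega$.

With $\Pi$ the Euclidean projection onto $\Omega$, this says that the residual

$$\operatorname{res}(x)=|x-\Pi(x-f(x))|$$

vanishes at $\hat x$. We call $x\in\Omega$ *$\varepsilon$-stationary* if $\operatorname{res}(x)\le\varepsilon$. Throughout, $0<\varepsilon\le1/2$, and $x$ and $f$ are scaled so that

(1.2) $\quad\operatorname{diam}\Omega\le1$, $\ f$ is 1-Lipschitz, and $|f|\le1$ on $\Omega$.

We work in exact real arithmetic and count evaluations and projections.

For affine $f$ on a polytope, Eaves [7] and Yamamoto [18] reach a stationary point along a finite path. Yamamoto's path starts anywhere in $\Omega$ and needs no prior knowledge of its faces. Talman and Yamamoto [16] treat nonlinear $f$. These methods need no monotonicity, but their termination proofs give no polynomial bound on the work. For general nonlinear $f$ no such bound is possible (Hirsch, Papadimitriou and Vavasis [9]), whereas for monotone $f$ there are bounds independent of $n$ (Nemirovski [12]). We ask how much monotonicity a short path really requires.

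Several answers are known. Anagnostides, Farina, Sandholm and Zhang [2] give a polynomial algorithm under the Minty condition, and Diakonikolas, Daskalakis and Jordan [6] obtain dimension-free bounds under a weak form of it. Both conditions fail as soon as $f$ has two nondegenerate zeros in the interior of $\Omega$. If monotonicity fails along one fixed direction only, bisection over monotone problems applies, as in the algorithm of Adsul et al. [1] for games of rank one. With two negative eigenvalues, the exact problem for a symmetric affine function on a box is CLS-complete [19]. On the Euclidean ball, affine problems are polynomial and quadratic ones are PPAD-complete (Anagnostides, Panageas and Yan [3]).

In this paper the direction in which monotonicity fails may change from point to point. Let $\lambda_1(x)\le\dots\le\lambda_n(x)$ be the eigenvalues of $S(x)=(Df(x)+Df(x)^t)/2$, and put

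$$\mu_k(f)=\operatorname*{ess\,inf}_x\ (\lambda_1(x)+\dots+\lambda_k(x)).$$

The classes $\mu_k\ge0$ grow with $k$, and $k=1$ gives the monotone functions. We call $f$ *area-monotone* if $\mu_2(f)\ge0$. Under (1.2) we prove the following.

**(A)** If $\mu_2(f)\ge0$, an $\varepsilon$-stationary point is found with $O(\varepsilon^{-5})$ evaluations of $f$ and projections (Theorem 3.2).

**(B)** If $\mu_2(f)\ge\gamma$ and $Df$ is $H$-Lipschitz, where $0<\gamma\le1\le H$, then
$$O\big(H^2\gamma^{-13}\log(1/\varepsilon)+\gamma^{-2}\log^2(1/\varepsilon)\big)$$
evaluations of $f$ and $Df$ and projections suffice (Theorem 4.5).

**(C)** For the class $\mu_3(f)\ge1/20$, even with $H=O(\sqrt n)$, a fixed accuracy on a ball requires exponentially many evaluations in $n$ (Theorem 5.3).

Thus, for fixed $k$, the class $\mu_k\ge0$ can be solved with a number of evaluations polynomial in $n$ and $1/\varepsilon$ if and only if $k\le2$.

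The condition on $\lambda_1+\lambda_2$ comes from differential equations, where the closest earlier work is found. Smith [15] proved that its strict form forces bounded orbits of a $C^1$ system $\dot x=-f(x)$ to converge to equilibria. Li and Muldowney [10,11] developed the argument that a closed orbit cannot exist when the flow shrinks the surfaces spanning it. The property is now called 2-contraction [17]. Those convergence proofs pass through the closing lemma and give no bound on the time needed. We borrow the spanning surfaces and make the argument quantitative for a discrete, constrained iteration. To our knowledge, (A), (B) and (C) are new.

Section 2 collects facts on projections and surfaces. Section 3 bounds the basic path and proves (A). Section 4 gives the algorithm for (B), and Section 5 proves (C). Section 6 contains examples and remarks.

## 2. Basic Facts on Projections and Spanning Surfaces

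By Ky Fan's principle, $\mu_k(f)\ge\gamma$ if and only if

(2.1) $\quad\sum_{i=1}^k v_i\cdot Df(x)v_i\ge\gamma$ for almost all $x$ and all orthonormal $v_1,\dots,v_k$.

Hence $\mu_k(f+g)\ge\mu_k(f)+\mu_k(g)$, and mollification preserves (2.1).

Let $N(x)$ be the normal cone of $\Omega$ at $x$. For a polytope it is the dual cone of the smallest face containing $x$. We call $x\in\Omega$ a *$\beta$-point* of a function $h$ if $-h(x)$ is within distance $\beta$ of $N(x)$. The stationary points of $h$ are its 0-points. The standard properties of $\Pi$ give the following.

(2.2) If $y=\Pi(x-\eta v)$ and $\eta>0$, then $(x-y)/\eta-v\in N(y)$.

(2.3) The residual is 3-Lipschitz, and is at most $\beta$ at any $\beta$-point of $f$.

(2.4) The point $\Pi(x-f(x))$ is a $2\operatorname{res}(x)$-point of $f$.

By (2.4), one projection turns an $\varepsilon$-stationary point into a point satisfying (1.1) up to $2\varepsilon$. The next lemma is a local form of the usual theory of strongly monotone problems.

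**Lemma 2.1.** Let $B=\{x\in\Omega:|x-p|\le r\}$. Let $h$ be 3-Lipschitz and satisfy $(h(x)-h(y))\cdot(x-y)\ge\alpha|x-y|^2$ on $B$, where $0<\alpha\le1$. Suppose we are given a $b$-point $p'$ of $h$ with $|p'-p|+2b/\alpha<r$. Then $B$ contains exactly one stationary point $z$ of $h$ on $\Omega$, and

(2.5) $\quad|y-z|\le\beta/\alpha$ for every $\beta$-point $y\in B$ of $h$.

A point of $\Omega$ within $\varepsilon/10$ of $z$ is found with $O(\alpha^{-2}\log(1/\varepsilon))$ evaluations of $h$ and projections.

*proof.* Let $z$ be a stationary point of $h$ on the compact convex set $B$. Adding $h(z)\cdot(y-z)\ge0$ and $h(y)\cdot(z-y)\ge-\beta|z-y|$ gives (2.5). Taking $y=p'$ shows $|z-p|<r$, so $z$ is stationary on $\Omega$. Taking $\beta=0$ shows uniqueness.

The map $x\mapsto\Pi(x-\alpha h(x)/9)$ fixes $z$ and multiplies the distance from any $x\in B$ to $z$ by at most $(1-\alpha^2/9)^{1/2}$. Its iterates from $p'$ stay within $b/\alpha$ of $z$, hence in $B$. //

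A *curve* is a Lipschitz map $[0,1]\to\Omega$, and a *surface* is a Lipschitz map $\varphi:[0,1]^2\to\Omega$. The area of $\varphi$ is $\int|\partial_1\varphi\wedge\partial_2\varphi|$, and its boundary is the signed sum of its four sides. Chains are finite formal sums with integer coefficients, constant curves being counted as zero. For a chain $\Gamma$ of curves put

$$\operatorname{Fill}(\Gamma)=\inf\Big\{\sum_j|n_j|\operatorname{area}(\varphi_j):\ \sum_j n_j\,\partial\varphi_j=\Gamma\Big\}.$$

This quantity is subadditive. It is finite for a closed polygon, which bounds a cone. The *ruled surface* $(1-s)a(t)+sb(t)$ between curves $a$ and $b$ has area at most

(2.6) $\quad\sup|a-b|\cdot\max\{\operatorname{Lip}a,\operatorname{Lip}b\}$.

See Federer [8] for Stokes' theorem on Lipschitz surfaces and for Kirszbraun's extension theorem, which is used in Section 4.

**Lemma 2.2.** Let $g$ be $C^1$ near $\Omega$, with $\|Dg\|\le2$ and $\mu_2(g)\ge\gamma$. Let $\Phi(x)=\Pi(x-\eta g(x))$ with $\eta>0$. If $\operatorname{Fill}(\Gamma)$ is finite, then

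(2.7) $\quad\big|\int_\Gamma g\cdot dx\big|\le4\operatorname{Fill}(\Gamma)$,

(2.8) $\quad\operatorname{Fill}(\Phi\Gamma)\le(1-\eta\gamma+4\eta^2)\operatorname{Fill}(\Gamma)$.

*proof.* Let $v_1,v_2$ be orthonormal. Since $|v_1\cdot Dg\,v_2-v_2\cdot Dg\,v_1|\le4$, Stokes' theorem gives (2.7). For $A=I-\eta Dg$, (2.1) gives

$$|Av_1\wedge Av_2|\le\tfrac12(|Av_1|^2+|Av_2|^2)\le1-\eta\gamma+4\eta^2 .$$

So $x\mapsto x-\eta g(x)$ multiplies areas by at most this factor. The projection is 1-Lipschitz and does not increase areas. Applying $\Phi$ to a chain spanning $\Gamma$ proves (2.8). //

## 3. Basic Path of the Algorithm

The basic path joins the iterates of the projection method by line segments. We close it by a chord. The iteration nearly maps the resulting polygon to itself, so by (2.8) the polygon is spanned by little area. On the other hand, every step adds to the circulation of $-g$ around it, which by (2.7) needs area. Comparing the two estimates bounds the sum of the squared step lengths.

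**Theorem 3.1.** Let $g$ be 2-Lipschitz near $\Omega$, with $|g|<2$ on $\Omega$ and $\mu_2(g)\ge\gamma$, where $0<\gamma\le1$. Let $0<\eta\le(\gamma/64)^2$, $x^0\in\Omega$ and $x^{k+1}=\Pi(x^k-\eta g(x^k))$. Then

(3.1) $\quad\sum_{k\ge0}|x^{k+1}-x^k|^2\le68\,\eta/\gamma$.

*proof.* Fix $K$, and put $d_k=|x^{k+1}-x^k|$ and $E=\sum_{k<K}d_k^2$. Mollification at a small scale preserves the hypotheses, and $E$ depends continuously on $g$ in the uniform norm. So we may assume that $g$ is smooth. The map $\Phi$ of Lemma 2.2 is $(1+2\eta)$-Lipschitz and moves each point of $\Omega$ by at most $2\eta$.

Let $\sigma_k$ be the segment from $x^k$ to $x^{k+1}$, and $\sigma$ the segment from $x^K$ to $x^0$, all linearly parametrized. For $\Gamma=\sigma_0+\dots+\sigma_{K-1}+\sigma$ we have

(3.2) $\quad\Phi\Gamma-\Gamma=\sum_{k<K}(\Phi\sigma_k-\sigma_{k+1})+(\Phi\sigma-\sigma+\sigma_K-\sigma_0)$.

The last bracket bounds the ruled surface between $\Phi\sigma$ and $\sigma$. Its area is at most $2\eta(1+2\eta)\le3\eta$.

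The curves $a=\Phi\sigma_k$ and $b=\sigma_{k+1}$ have the same end-points, and both have speed at most $\ell_k=(1+2\eta)d_k$. Since $b'$ is the mean of $a'$,

$$\int_0^1|a'-b'|^2dt=\int_0^1|a'|^2dt-d_{k+1}^2\le\ell_k^2-d_{k+1}^2 .$$

As $a-b$ vanishes at both ends, $\sup|a-b|\le\frac12(\ell_k^2-d_{k+1}^2)^{1/2}$. By (2.6),

$$\operatorname{Fill}(a-b)\le\tfrac12\ell_k(\ell_k^2-d_{k+1}^2)^{1/2}\le\tfrac14\Big(\sqrt\eta\,\ell_k^2+\frac{\ell_k^2-d_{k+1}^2}{\sqrt\eta}\Big).$$

Now $\sum_{k<K}\ell_k^2\le2E$, and telescoping gives

$$\sum_{k<K}(\ell_k^2-d_{k+1}^2)\le5\eta E+d_0^2\le5\eta E+4\eta^2 .$$

Hence (3.2) yields $\operatorname{Fill}(\Phi\Gamma-\Gamma)\le2\sqrt\eta E+4\eta$. By subadditivity and (2.8),

$$\operatorname{Fill}(\Gamma)\le(1-\eta\gamma/2)\operatorname{Fill}(\Gamma)+2\sqrt\eta E+4\eta,$$

that is,

(3.3) $\quad\operatorname{Fill}(\Gamma)\le\dfrac{4E}{\gamma\sqrt\eta}+\dfrac8\gamma$.

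By (2.2), $g(x^k)\cdot(x^k-x^{k+1})\ge d_k^2/\eta$. Since $g$ is 2-Lipschitz, $-\int_{\sigma_k}g\cdot dx\ge d_k^2/\eta-d_k^2\ge3d_k^2/(4\eta)$. The integral over $\sigma$ is at most 2 in absolute value. Therefore (2.7), (3.3) and $\sqrt\eta\le\gamma/64$ give

$$\frac{3E}{4\eta}-2\le\frac{16E}{\gamma\sqrt\eta}+\frac{32}\gamma\le\frac E{4\eta}+\frac{32}\gamma .$$

Thus $E\le68\eta/\gamma$ for every $K$. //

**Theorem 3.2.** Suppose (1.2) holds and $\mu_2(f)\ge0$. From any starting point $w\in\Omega$, an $\varepsilon$-stationary point is found with $O(\varepsilon^{-5})$ evaluations of $f$ and projections.

*proof.* Apply Theorem 3.1 to $g(x)=f(x)+\varepsilon(x-w)/2$ with $x^0=w$, $\gamma=\varepsilon$ and $\eta=(\varepsilon/64)^2$. By (3.1), only $O(\varepsilon^{-5})$ steps have $d_k>\eta\varepsilon/4$. After any other step, (2.2) shows that $x^{k+1}$ is a $\beta$-point of $g$ with $\beta=d_k/\eta+2d_k\le\varepsilon/2$. It is then an $\varepsilon$-point of $f$, and (2.3) applies. //

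## 4. The Algorithm

In this section $\mu_2(f)\ge\gamma$ and $Df$ is $H$-Lipschitz in the operator norm, with $0<\gamma\le1\le H$.

The basic path can still be slow. For $f(x)=(2\varepsilon,x_2)$ on a disc centered at the origin, it needs at least of the order of $1/\varepsilon$ steps from the center. We therefore push the iterate, with a force independent of $\varepsilon$, along the one direction in which it can be slow. If two nearby pushes disagree, bisection finds an $\varepsilon$-stationary point. If they all agree, they extend to a small Lipschitz perturbation of $f$, and Theorem 3.1 limits their number.

We fix the constants

(4.1) $\quad r=\dfrac\gamma{16H},\quad\rho=\dfrac{\gamma r}{200},\quad\delta=\dfrac{\gamma\rho}{16},\quad\beta=\dfrac{\gamma\delta}{100},\quad\eta=\Big(\dfrac\gamma{128}\Big)^2$.

A point $p\in\Omega$ is *slow* if $\operatorname{res}(p)\le2\rho$. Put $B_p=\{x\in\Omega:|x-p|\le r\}$.

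Suppose $p$ is slow and $\lambda_1(p)<\gamma/4$, so that $\lambda_2(p)>3\gamma/4$. Let $e$ be a unit eigenvector of $S(p)$ for $\lambda_1(p)$. A pair $(v,a)\in R^n\times R^n$ is *admissible* for $(p,e)$ if

$$|v|\le1,\qquad|v-e|\le\gamma/8,\qquad|a-p|\le\rho .$$

The admissible pairs form a convex set. For each of them put

(4.2) $\quad h_{v,a}(x)=f(x)+2\,(v\cdot(x-a))\,v$.

**Lemma 4.1.** Let $p$ be slow.

(a) If $\lambda_1(p)\ge\gamma/4$, an $\varepsilon$-stationary point is found with $O(\gamma^{-2}\log(1/\varepsilon))$ evaluations and projections.

(b) If $\lambda_1(p)<\gamma/4$ and $(v,a)$ is admissible, then $B_p$ contains exactly one stationary point $z(v,a)$ of $h_{v,a}$. It satisfies $|z(v,a)-p|\le r/2$ and (2.5) with $\alpha=\gamma/8$. It can be approximated within $\varepsilon/10$ at the same cost.

*proof.* Let $h=f$ in case (a) and $h=h_{v,a}$ in case (b). Then $h$ is 3-Lipschitz. On $B_p$ we have $\|S(x)-S(p)\|\le\gamma/16$. In case (b), all eigenvalues of $S(p)+2ee^t$ are at least $3\gamma/4$, and $2\|vv^t-ee^t\|\le\gamma/2$. So in both cases $h$ is strongly monotone on $B_p$ with modulus $\alpha=\gamma/8$.

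The point $p'=\Pi(p-f(p))$ is within $2\rho$ of $p$ and is a $4\rho$-point of $f$ by (2.4). Since $|h(p')-f(p')|\le6\rho$, it is a $10\rho$-point of $h$. As $2\rho+160\rho/\gamma<r$, Lemma 2.1 applies, and $|z-p|\le2\rho+80\rho/\gamma\le r/2$. In case (a) the approximation to $z$ is $\varepsilon$-stationary by (2.3). //

In case (b) define

$$m(v,a)=v\cdot(a-z(v,a)).$$

By (4.2), $z(v,a)$ is a $2|m(v,a)|$-point of $f$. Replacing $(e,v)$ by $(-e,-v)$ leaves $z$ unchanged and reverses the sign of $m$.

The procedure `sign(v,a)` computes $\tilde z\in\Omega$ within $\varepsilon/10$ of $z(v,a)$ and forms $\tilde m=v\cdot(a-\tilde z)$. If $|\tilde m|\le\varepsilon/5$, then $|m|\le0.3\varepsilon$, and $\operatorname{res}(\tilde z)\le0.9\varepsilon$ by (2.3). In this case the procedure outputs $\tilde z$ and halts the whole algorithm. Otherwise $|m|>\varepsilon/10$, and it returns the sign of $\tilde m$, which is that of $m$.

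**Lemma 4.2.** Given two pairs admissible for $(p,e)$ at which $m$ has opposite signs, an $\varepsilon$-stationary point is found with $O(\log(1/(\gamma\varepsilon)))$ calls of `sign`.

*proof.* For two admissible pairs put $\Delta=|v-v'|+|a-a'|$. On $B_p$ we have $|h_{v,a}-h_{v',a'}|\le2\Delta$. By (2.5), $|z(v,a)-z(v',a')|\le16\Delta/\gamma$, and so $|m(v,a)-m(v',a')|\le17\Delta/\gamma$.

Call `sign` at the given pairs and bisect the segment between them, keeping opposite signs at its ends. As long as `sign` has not halted, the two end values differ by more than $\varepsilon/5$. This is impossible once $\Delta\le\gamma\varepsilon/85$. //

We call this procedure `bisect`. It always halts the algorithm. Put

$$\chi(x)=\min\{1,\max\{0,\,2-\operatorname{res}(x)/\rho\}\}.$$

The algorithm is as follows. The list $X$ holds the slow points visited so far, with their oriented eigenvectors.

```
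     program areamonotone;
     begin
     read(w);  x := w;  X := ∅;
     repeat
{1}    ω := 0;
{2}    if res(x) ≤ 2ρ then
         begin
{3}      if λ_1(x) ≥ γ/4 then output the point of Lemma 4.1(a) and halt;
{4}      e := a unit eigenvector of S(x) for λ_1(x);
         if sign(e,x) < 0 then e := -e;
{5}      if sign(e,x-δe/2) < 0 then bisect((e,x),(e,x-δe/2));
{6}      if some (q,e') ∈ X has |q-x| ≤ ρ and e·e' < 0
           then bisect((e,x),(-e',q));
{7}      X := X ∪ {(x,e)};  ω := χ(x)e
         end;
{8}    x := Π(x-η(f(x)+δω))
     until false
     end.
```

After Step 4 we have $m(e,x)>0$, so the call of `bisect` in Step 5 is legitimate. Write $x^k$ and $\omega^k$ for the values entering Step 8 in iteration $k=0,1,\dots$.

**Lemma 4.3.** The call of `bisect` in Step 6 is legitimate. If iterations $j$ and $k$ both reach Step 8, then

(4.3) $\quad|\omega^j-\omega^k|\le(4/\rho)\,|x^j-x^k|$.

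*proof.* Let $p$ and $q$ be slow points with $\lambda_1<\gamma/4$ and with unit eigenvectors $e$ and $e'$. Let $e'_\perp$ be the component of $e'$ orthogonal to $e$. Since $\lambda_2(p)-\lambda_1(q)\ge\gamma/2$,

$$(\gamma/2)|e'_\perp|\le|(S(p)-\lambda_1(q)I)e'|=|(S(p)-S(q))e'|\le H|p-q| .$$

Choosing the sign so that $\pm e'\cdot e\ge0$, we obtain

(4.4) $\quad|\pm e'-e|\le\sqrt2\,|e'_\perp|\le3H|p-q|/\gamma$.

In Step 6, (4.4) and (4.1) show that $(-e',q)$ is admissible for $(x,e)$. The point $z(e',q)$ defined at $q$ is within $r/2+\rho$ of $x$, so it lies in $B_x$. By uniqueness it equals the point $z(-e',q)$ defined at $x$. Step 4 at $q$ made $m(e',q)$ positive. Hence $m(-e',q)<0$, as required.

We turn to (4.3). It is clear if $|x^j-x^k|>\rho$, because $|\omega|\le1$. The function $\chi$ is $(3/\rho)$-Lipschitz and vanishes at points that are not slow. This settles the case in which one of the two points is not slow. If both are slow and within $\rho$ of each other, their oriented eigenvectors have nonnegative inner product, since Step 6 did not halt. Then (4.4) and $3H/\gamma\le1/\rho$ give (4.3). //

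**Lemma 4.4.** If iteration $k$ reaches Step 8, then $|x^{k+1}-x^k|\ge\eta\beta$.

*proof.* Put $p=x^k$ and $y=x^{k+1}$, and suppose $|y-p|<\eta\beta$. By (2.2), $y$ is a $2\beta$-point of $f+\delta\omega^k$. By (2.3), $\operatorname{res}(p)\le\delta+5\beta\le\rho$. So $p$ is slow, $\chi(p)=1$ and $\omega^k=e$.

For $a=p-\delta e/2$ we have

$$h_{e,a}(y)=f(y)+\delta e+2(e\cdot(y-p))e .$$

Thus $y\in B_p$ is a $4\beta$-point of $h_{e,a}$. By (2.5), $|p-z(e,a)|\le\eta\beta+32\beta/\gamma\le0.33\,\delta$. Therefore

$$m(e,a)=-\delta/2+e\cdot(p-z(e,a))<0,$$

and the algorithm would have halted in Step 5. //

**Theorem 4.5.** Suppose (1.2) holds, $\mu_2(f)\ge\gamma$ and $Df$ is $H$-Lipschitz, where $0<\gamma\le1\le H$. From any $w\in\Omega$, the algorithm outputs an $\varepsilon$-stationary point within $O(H^2\gamma^{-11})$ iterations. It uses

$$O\big(H^2\gamma^{-13}\log(1/\varepsilon)+\gamma^{-2}\log^2(1/\varepsilon)\big)$$

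evaluations of $f$ and projections, and at most one Jacobian and one symmetric eigenvalue computation per iteration. The implied constants are absolute.

*proof.* Suppose iterations $0,\dots,K-1$ reach Step 8. By Lemma 4.3 and Kirszbraun's theorem, there is a $(4/\rho)$-Lipschitz function $\omega:R^n\to R^n$ with $\omega(x^k)=\omega^k$ for $k<K$. Composing it with the projection onto the unit ball, we may assume $|\omega|\le1$.

The function $\delta\omega$ is $(\gamma/4)$-Lipschitz. So $g=f+\delta\omega$ is 2-Lipschitz, $|g|<2$ on $\Omega$, and $\mu_2(g)\ge\gamma/2$ by (2.1). The points $x^0,\dots,x^K$ are exactly the iterates of Theorem 3.1 for $g$. With Lemma 4.4 we get

$$K\eta^2\beta^2\le136\,\eta/\gamma ,$$

and (4.1) gives $K=O(H^2\gamma^{-11})$.

Hence the algorithm halts, and it halts only with an $\varepsilon$-stationary point. Apart from `bisect`, which is called at most once, each iteration calls `sign` at most twice. Lemmas 4.1 and 4.2 give the stated cost. //

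## 5. A Lower Bound for Three Eigenvalues

We hide a long chain among nearly orthogonal random vectors. The drift along the chain, forward in one layer and backward in another, follows Hirsch, Papadimitriou and Vavasis [9]; see Rubinstein [14] for a Euclidean version. The argument that each query reveals only one new vector is standard [13,5]. What must be added is control of $\mu_3$. It comes from retracting onto vectors with two nonzero coordinates by a map whose singular values sum to at most $1+\sqrt3<3$. The constants in this section are independent of those in Section 4.

Let $M\ge9$, and let $Y$ be the set of $y\in[0,3]^M$ with at most two nonzero coordinates. For $\xi\in R^M$, let $\tau(\xi)$ be the larger of 0 and the third largest coordinate of $\xi$. Define $T:R^M\to Y$ by

$$T(\xi)_i=\min\{3,\max\{0,\xi_i-\tau(\xi)\}\}.$$

This map is 2-Lipschitz in the maximum norm.

Let $e_1$ be the first unit vector of $R^M$, and put $y_0=y_{M+1}=0$. Define four vector fields on $Y$ by

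$$U_0=e_1,\qquad U_1=(y_{i+1}-y_{i-1})_i+y_1e_1,\qquad U_2=y,\qquad U_3=(y_{i-1}-y_{i+1})_i .$$

Write $\|y\|_\infty=l+s$ with $l\in\{0,1,2\}$ and $0\le s\le1$, and put

$$u(y)=(1-s)U_l+sU_{l+1}-2P(y),\qquad P(y)_i=\sum_{j:\,|j-i|\ge2}\min\{y_i,y_j\}.$$

On each coordinate square of $Y$, the function $u$ involves at most seven coordinates, and it is bounded and Lipschitz with absolute constants.

**Lemma 5.1.** For each $\delta>0$ there is $\kappa>0$, independent of $M$, such that

$$\|T(y+\delta u(y))-y\|_\infty\ge\kappa\quad\text{for all }y\in Y\text{ with }y_M=0 .$$

*proof.* We first show that the left side is never zero. Suppose it is, and put $u=u(y)$ and $t=\tau(y+\delta u)/\delta\ge0$. The definition of $T$ gives

(5.1) $u_i\ge t$ if $y_i>0$,

(5.2) $u_i\le t$ if $y_i<3$,

(5.3) if $t>0$, at least three coordinates of $u$ are at least $t$.

Suppose the support of $y$ is $\{i,j\}$ with $|i-j|\ge2$ and $y_i\le y_j$. Then $u_i\le y_i-2y_i<0$, unless $i=1$ and $\|y\|_\infty<1$, in which case $u_j=-2y_1<0$. Both contradict (5.1). So the support has at most one index or consists of two consecutive indices, and $P(y)=0$.

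Suppose $\|y\|_\infty=3$, so that $u=U_3$. The least index $i$ of the support has $u_i=-y_{i+1}$. By (5.1), $t=y_{i+1}=0$. Then $u_{i+1}=y_i>0$ contradicts (5.2).

So $\|y\|_\infty<3$. By (5.2) and (5.3), if $u$ has a positive coordinate, then at least three of its coordinates are equal to $t>0$. When the support has at most one index, $u$ has either one or two positive coordinates, which is a contradiction.

There remains the support $\{j-1,j\}$. If $\|y\|_\infty\le1$, then $u_j<0$, contradicting (5.1). Otherwise $u=cy+bU$ with $c>0$, $b\ge0$ and $U\in\{U_1,U_3\}$. Call $j-1$ the front index if $U=U_1$, and $j$ the front index if $U=U_3$. Let $p$ be the value of $y$ at the front index and $q$ its value at the other index.

The front coordinate of $u$ is positive. If the front index is 1, then $u$ has at most two positive coordinates, a contradiction. Otherwise the only coordinates of $u$ that can be positive have the values

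$$cq-bp,\qquad cp+bq,\qquad bp .$$

All three must equal $t>0$. But $cp+bq=bp>0$ implies $c<b$ and $q<p$, whence $cq-bp<0$. This is again a contradiction.

For uniformity, replace the first index $i$ of the support by $\min\{i,4\}$, and the difference $d$ of the two indices, if there are two, by $\min\{d,4\}$. This does not change the list of nonzero pairs $(y_l,u_l)$, and so does not change the left side. Hence it suffices to take $M=9$. There the left side is continuous and positive on a compact set. //

Let $E$ be an $n\times M$ matrix with unit columns $E_1,\dots,E_M$. For constants $\delta,\theta>0$, and with $\mathbf1$ the vector of ones, put

$$y(x)=T(E^tx-\theta\mathbf 1),\qquad\Psi(x)=E\big(y(x)+\delta u(y(x))\big).$$

**Lemma 5.2.** There are absolute constants $\delta,\theta>0$ with the following property. If $|E_i\cdot E_j|\le\theta$ for all $i\ne j$, then

(a) $|\Psi|\le7$, $\Psi$ is 2.8-Lipschitz, and the singular values of $D\Psi$ sum to at most 2.8 almost everywhere;

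(b) $|x-\Psi(x)|\le\theta$ implies $E_M\cdot x>\theta$.

*proof.* We shall take $\theta\le1/100$. The space $R^n$ is divided into finitely many polyhedral cells on each of which $y(x)$ is affine and supported in a fixed pair $I$ of indices. On such a cell the Jacobian of $Ey(x)$ is $E_IAE_J^t$. Here $J$ consists of $I$ and one more index, and $A$ is the matrix

$$\begin{bmatrix}1&0&-1\\0&1&-1\end{bmatrix},$$

possibly with some rows or columns replaced by zero. The displayed matrix has singular values $\sqrt3$ and 1, and $\|E_I\|\,\|E_J\|\le1+2\theta$. So the singular values of $E_IAE_J^t$ sum to less than 2.79.

The Jacobian of $\delta Eu(y(x))$ has rank at most two and norm at most an absolute constant times $\delta$. Fix $\delta$ so small that its singular values sum to at most 0.01 and that $\|y+\delta u(y)\|_1\le7$ on $Y$. Since $\Psi$ is continuous, (a) follows.

Now take $\kappa$ from Lemma 5.1 and put $\theta=\min\{\kappa/20,1/100\}$. Suppose $|x-\Psi(x)|\le\theta$, and let $y=y(x)$. Then

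$$\|E^tx-\theta\mathbf1-(y+\delta u(y))\|_\infty\le\theta+\theta+7\theta .$$

Applying $T$ gives $\|y-T(y+\delta u(y))\|_\infty\le18\theta<\kappa$. By Lemma 5.1, $y_M>0$, which implies $E_M\cdot x>\theta$. //

**Theorem 5.3.** There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all large $n$. Let $\Omega$ be the ball $|x|\le1/2$ in $R^n$. Consider the functions $f$ that satisfy (1.2) and $\mu_3(f)\ge1/20$ and have a $C\sqrt n$-Lipschitz Jacobian. Any randomized algorithm that evaluates $f$ and $Df$ at points of $\Omega$, and finds an $\varepsilon_0$-stationary point of each such $f$ with probability at least $1/2$, needs at least $e^{cn}$ evaluations in the worst case.

*proof.* Let $M=\lceil\exp(n\theta^2/1000)\rceil$, and choose $E_1,\dots,E_M$ independently and uniformly on the unit sphere. We use the spherical cap bound $\Pr[E_i\cdot x>t|x|]\le\exp(-nt^2/2)$; see [4]. It shows that the hypothesis of Lemma 5.2 holds with probability tending to one.

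Let $\bar\Psi(x)$ be the mean of $\Psi$ over the ball of radius $\theta/10$ about $x$. Put

$$F(x)=x-\bar\Psi(x),\qquad f(x)=F(14x)/56,\qquad\varepsilon_0=\theta/112 .$$

Assume the hypothesis of Lemma 5.2. Part (a) and (2.1) give $\mu_3(F)\ge3-2.8$, so $\mu_3(f)\ge1/20$. They also give (1.2). The symmetric difference of two balls of radius $\theta/10$ with centers at distance $d$ has relative volume $O(\sqrt n\,d/\theta)$. Hence $Df$ is $C\sqrt n$-Lipschitz.

For $x\in\Omega$, the point $x-f(x)=\frac34x+\frac14\bar\Psi(14x)/14$ lies in $\Omega$, so $\operatorname{res}(x)=|f(x)|$. After rescaling, the algorithm therefore evaluates $F$ and $DF$ in the ball $|x|\le7$ and must find a point with $|F(x)|\le\theta/2$. Since $|\bar\Psi-\Psi|\le0.3\,\theta$, Lemma 5.2(b) shows that such a point has $E_M\cdot x>\theta$.

Let $F_k$ be defined like $F$, but with the coordinates $i\ge k$ of $E^tx-\theta\mathbf1$ replaced by $-\theta$. The support of $u(y)$ extends at most one index beyond that of $y$, and $u(0)=e_1$. So $F_k$ depends only on $E_1,\dots,E_k$. Negative coordinates have no influence on $T$, and therefore

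(5.4) $\quad F=F_k$ near $x$ whenever $E_i\cdot x\le\theta/2$ for all $i\ge k$.

Suppose the algorithm makes at most $M$ queries, its output being counted as the last one. Run it with the $k$-th query $x^k$ answered by $F_k$. Then $x^k$ is independent of $E_k,\dots,E_M$. With probability at least $1-M^2\exp(-n\theta^2/392)$, which tends to one, we have $E_i\cdot x^k\le\theta/2$ for all $k$ and all $i\ge k$.

In that event (5.4) shows that the run coincides with the run on $F$, and its output has $E_M\cdot x\le\theta/2$. So with probability tending to one, $f$ belongs to the stated class and the algorithm fails on it. For some fixed $f$ in the class it then fails with probability greater than $1/2$. //

## 6. Remarks

(i) Area-monotone functions form a convex cone containing the Lipschitz monotone functions. It contains, for example,

$$f(x)=Ax+c+\sum_j\alpha_j\frac{x-a^j}{b_j+|x-a^j|^2},$$

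where $A+A^t$ is positive semidefinite and $\alpha_j,b_j>0$. Indeed, with $s=|x-a^j|^2$, the Jacobian of the $j$-th fraction is symmetric, with one eigenvalue $(b_j-s)/(b_j+s)^2$ and all others equal to $1/(b_j+s)$. The two smallest sum to $2b_j/(b_j+s)^2>0$. After scaling, Theorem 4.5 applies. The case $A=0$, $c=0$ includes the likelihood equations for the location of a spherical multivariate Cauchy distribution.

(ii) If the $a^j$ in (i) are distinct interior points of $\Omega$ and the $b_j$ are small, there is a nondegenerate zero near each $a^j$. This follows by substituting $x=a^j+b_jy$ and letting the $b_j$ tend to zero.

The weak Minty condition asks for a point $x^*$ and a constant $\nu\ge0$ with $f(x)\cdot(x-x^*)\ge-\nu|f(x)|^2$ on $\Omega$. The Minty condition is the case $\nu=0$. Near a nondegenerate interior zero $z\ne x^*$ we can solve $f(x)=-t(z-x^*)$, and this point violates the inequality for small $t>0$. So these examples, with two or more zeros, are not covered by [2] or [6].

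(iii) When $\Omega$ is a polytope, $\Pi(p)$ is the stationary point of the affine function $x-p$. Each projection can thus be carried out by Yamamoto's algorithm [18], with $n+1$ equations and no list of faces, or by any polynomial algorithm for convex quadratic programming. The number of projections does not depend on the number of inequalities defining $\Omega$.

(iv) The exponents and constants have not been optimized, and we have not analyzed rounding errors. We do not know whether the dependence on $H$ in Theorem 4.5 can be removed, or made logarithmic, while keeping a bound polynomial in $n$, $1/\gamma$ and $\log(1/\varepsilon)$.
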